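# Weakly Exponential Lower Bounds for LP Relaxations of MAP-MRF with Global Constraints of Few Edge Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

The LP relaxation of MAP-MRF can be tightened by zero interactions, auxiliary variables and global constraints. One global constraint may stand for exponentially many inequalities, so lower bounds on LP size do not limit this approach. We limit it by counting edge directions instead of inequalities.

We consider any relaxation that is fixed before the weights are known and is a projection of an affine section of a polytope with at most $N$ edge directions. This covers linear inequalities, arbitrary matroid, polymatroid and bisubmodular constraints, and every crisp constraint over which local search with few move vectors maximises all linear functions exactly.

Our main theorem says that if such a relaxation lies in the unit cube, then its expected bound on Gaussian weights is at least about as large as on sums of polylog $N$ random rank-one sign matrices. For $n$ variables and $N\le\exp(n^c)$, with $c>0$ small, this has two consequences. There are crisp grid problems with random unary weights on which the relaxation is asymptotically no better than the trivial bound. Moreover, it cannot beat the ratios $1/2$ for Max-3LIN and $7/8$ for Max-3SAT by a fixed $\eta>0$, where $c$ depends on $\eta$. No complexity assumption is used.

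## 1. Introduction

A standard way to maximise a sum of functions of discrete variables (MAP-MRF, or soft constraint optimisation) is the linear programming (LP) relaxation of Schlesinger [20], see also [23]. Werner [24] described two ways to make it more powerful. The first is to add zero interactions, which gives a hierarchy of outer bounds of the marginal polytope (see also [22]). The second is to admit global constraints, given by algorithms instead of tables. His main example is a class size constraint, handled by a greedy algorithm.

The limits of the first way are well understood. Exact LP descriptions need exponential size [8]. Beating the ratio $7/8$ for Max-3SAT needs superpolynomial [4] and in fact weakly exponential [12] size. The recent preprint [7] obtains exponential bounds for linear and semidefinite formulations and their approximations.

The second way escapes bounds on LP size. The greedy algorithm optimises over every matroid, yet some matroid polytopes have no subexponential LP description [18]. So one may hope that auxiliary variables and well-chosen redundant global constraints, each easy on its own, give a nearly tight relaxation. We show that they do not, for a large class of constraints. Our contributions are as follows.

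**Counting edge directions (§2).** The *edge complexity* of a polytope is the least $N$ such that it is a projection of an affine section of a polytope with $N$ edge directions. The latter polytope is otherwise arbitrary, and its coefficients may be of any size. As in [4, 12], the relaxation must not depend on the weights.

Edge directions are a known measure of tractability [15], and their link with local search is classical [19]. Avis and Tiwary [1] also gave lower bounds for LPs in which some inequalities are free of charge. They treat exact descriptions and a specified family of inequalities in the original variables. We treat approximations, and all constraints of our class on any auxiliary variables.

**A comparison theorem (§3–5).** Let $Q\subseteq[-1,1]^M$ have edge complexity at most $N$, where $N\ge M$. Theorem 1 replaces a Gaussian objective by a Gaussian combination of $(\varepsilon^{-1}\log N)^{O(1)}$ samples from any isotropic distribution with subexponential tails. The expected maximum over $Q$ grows by at most a factor $1+3\varepsilon$ and a term $1/N$.

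Unlike [4, 12], the proof does not go through the Sherali–Adams hierarchy. It borrows several ideas:

- Gaussian comparison [21], in martingale form [9];
- replacing a Gaussian by many small pseudorandom steps [11];
- controlling all derivatives of a polynomial at once [11, 14];
- building hard instances from a small set that imitates independent coordinates [7].

**Random weights (§6).** For the bipartite Ising model on $2m$ variables with Gaussian couplings, the expected bound is at least $m^2/(C\log N)^{23}$, while the expected optimum is $O(m^{3/2})$. We also construct crisp binary interactions on a grid, with Gaussian unary weights on $m^2$ of its pixels. There the expected optimum is $o(m^2)$. Yet for $N\le\frac12\exp(m^{1/100})$, the expected bound is at least $1-o(1)$ times the value obtained by ignoring all constraints.

**Approximation ratios (§7).** For each $\eta>0$ there is $c>0$ such that edge complexity $\exp(n^c)$ leaves a gap of $1-\eta$ against $\frac12+\eta$ for Max-3LIN and against $\frac78+\eta$ for Max-3SAT. For binary problems with a large constant number of labels, the gap is $1-\eta$ against $\eta$. For ordinary LPs the first two statements are due to [12]. What is new is that they hold with edge directions counted in place of inequalities.

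Throughout, $h_Q(a)=\max_{q\in Q}\langle q,a\rangle$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or of the array of entries of a tensor. For a random vector, $\|f\|_{L_p}=(\mathbb E\|f\|^p)^{1/p}$. Logarithms are natural.

## 2. Problem formulation

Let $V$ be a set of variables with finite domains and let $E\subseteq2^V$. The problem is

$$\max_{x_V}\sum_{A\in E}\theta_A(x_A).\tag{1}$$

We regard $E$, the domains and the crisp constraints (weights $-\infty$) as fixed, and the finite weights as the input. The *marginal polytope* is the convex hull of the indicator vectors of the feasible joint states. An *outer bound* is any polytope containing it. Maximising $\langle\theta,\mu\rangle$ over an outer bound gives an upper bound on (1).

The outer bounds of [24] have the following form. Each hyperedge $A$ of an enlarged hypergraph contributes a polytope $B_A$. For an interaction given by a table, $B_A$ is a simplex of distributions. For a global constraint coupled to single variables, $B_A$ is the convex hull of the unary indicator vectors of its solutions. The marginalisation constraints define an affine subspace $L$, and the outer bound is a projection of $(\prod_AB_A)\cap L$. Auxiliary variables do not change this form.

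For a polytope $B$, let $\operatorname{dir}B$ be the set of unit vectors parallel to edges of $B$, taken up to sign.

**Definition.** The *edge complexity* $\operatorname{ec}Q$ of a non-empty polytope $Q$ is the minimum of $|\operatorname{dir}B|$ over all representations $Q=\pi(B\cap L)$, where $B$ is a polytope, $L$ an affine subspace and $\pi$ an affine map.

Edge directions add up under Cartesian products. Hence $\operatorname{ec}$ is subadditive under products and intersections. It does not grow under affine sections and maps. In particular, the outer bound above has edge complexity at most $\sum_A|\operatorname{dir}B_A|$.

**Example.** A polytope with $N$ facets is isomorphic, through its scaled slacks, to a section of the $N$-cube. So its edge complexity is at most $N$. A matroid or polymatroid polytope on $n$ elements has edges parallel only to vectors $e_i$ and $e_i-e_j$ [6]. Bisubmodular polytopes [3] add only the directions $e_i+e_j$. Each of these constraints costs at most $n^2$, however many facets it has.

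The next classical observation (cf. [19]) gives many more examples.

**Proposition 1.** *Let $\mathcal X$ and $\mathcal M$ be finite sets of vectors. Suppose that for every linear objective, every non-optimal $x\in\mathcal X$ has a better $x'\in\mathcal X$ with $x'-x\in\mathcal M$. Then $|\operatorname{dir}\operatorname{conv}\mathcal X|\le|\mathcal M|$.*

*Proof.* Take an objective exposing an edge $[x,x'']$ and tilt it slightly in favour of $x''$. All points of $\mathcal X$ better than $x$ lie on the edge. So the edge is parallel to an element of $\mathcal M$. ∎

Thus a constraint on $n$ variables with $\ell$ labels costs at most $(n\ell^2)^j$ whenever changing at most $j$ variables at a time is an exact local search. The class size constraint of [24, §7] has $j=2$.

It is necessary to fix the relaxation before the weights are known, since otherwise the single inequality $\langle\theta,\mu\rangle\le\text{optimum}$ makes it exact. A cutting plane algorithm that chooses from a fixed pool of interactions is covered by adding the whole pool.

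## 3. The dual bound

The dual LP minimises $h_B$ over the equivalent transformations of the weights. We record an optimal transformation as a function $w$ of the weights, in coordinates where everything is polynomially bounded.

**Lemma 1.** *Let $0\in Q\subseteq[-2,2]^M$ and $\operatorname{ec}Q\le N$, where $N\ge1$. There are $D\le N$, a polytope $B\subset\mathbb R^D$ and a continuous map $w\colon\mathbb R^M\to\mathbb R^D$ such that:*

*(a) $0\in B$, $\operatorname{diam}B\le12N$ and $|\operatorname{dir}B|\le N^2$;*

*(b) $\|w(a)\|\le\sqrt N\|a\|_1$ and $h_B(w(a))=h_Q(a)$ for all $a$;*

*(c) for each $q\in Q$ there is $y\in B$ with $\langle y,w(a)\rangle=\langle q,a\rangle$ for all $a$.*

*Proof.* Write $Q=\pi(B_0\cap L)$ with $|\operatorname{dir}B_0|\le N$. Move the origin to a point of $B_0\cap L$ that is mapped to $0$, so that $L$ and $\pi$ are linear. Work in the span of $B_0$. It is spanned by the edge directions and so has dimension at most $N$.

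By LP duality, $h_Q(a)$ is the minimum of $h_{B_0}$ over $\pi^\top a+L^\perp$. Take a complete simplicial fan on whose cones $h_Q$ is linear. Choose a minimiser for the generator of each ray and extend linearly on each cone. This gives a continuous, positively homogeneous map $w_0(a)\in\pi^\top a+L^\perp$. Sublinearity and weak duality give $h_{B_0}(w_0(a))=h_Q(a)$.

From the compact set $\{w_0(a)\mid\|a\|_1\le1\}$, choose a basis $b_1,\dots,b_D$ of its span with maximal volume. Let $w(a)$ be the coordinates of $w_0(a)$ in this basis. By Cramer's rule, $\|w(a)\|_\infty\le\|a\|_1$.

Let $B_1$ be the image of $B_0$ under $y\mapsto(\langle y,b_i\rangle)_{i\le D}$. Each edge of $B_1$ is parallel to the image of an edge of $B_0$. All coordinates are at most $2$ on $B_1$, and they are at least $-2$ on the image of $B_0\cap L$. So this image lies in

$$B=B_1\cap\Big\{y\ \Big|\ \sum_iy_i\ge-2D\Big\}.$$

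This proves (c). It also gives $h_Q(a)\le h_B(w(a))\le h_{B_1}(w(a))=h_Q(a)$, which proves (b).

On $B$ we have $\|y\|_1\le6D$, which bounds the diameter. An edge of $B$ that is not part of an edge of $B_1$ is the intersection of a 2-face of $B_1$ with the cutting hyperplane. Its direction is determined by the two edge directions spanning that face. Hence $|\operatorname{dir}B|\le N+N(N-1)/2\le N^2$. ∎

## 4. When does noise increase the bound?

In §4, $B$ is a polytope with $0\in B$, $\operatorname{diam}B\le\Lambda$ and $|\operatorname{dir}B|\le N_0$, where $N_0\ge1$. We write $h=h_B$. This function is non-negative, sublinear and $\Lambda$-Lipschitz.

The first lemma says that to compare the effect of two kinds of noise on $h$, it suffices to compare their variances along the edge directions.

**Lemma 2.** *Let $(Y_t)_{t\in[0,1]}$ be a square-integrable Itô martingale with deterministic $Y_0$, and let $s_d(t)$ be the rate of quadratic variation of $\langle d,Y_t\rangle$. Let $G$ be a centred Gaussian vector and $c_d=\mathbb E\langle d,G\rangle^2$. Then*

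$$\mathbb Eh(Y_0+G)\le\mathbb Eh(Y_1)+\Lambda\sum_{d\in\operatorname{dir}B}\sqrt{c_d}\,\sup_t\Pr[s_d(t)<c_d].$$

*Proof.* The gradient of $h$ is constant on each full-dimensional cone of the normal fan of $B$. Across the wall dual to an edge $[y,y']$, it jumps by $y'-y$. So the distributional Hessian of $h$ is $\sum_d\nu_d\,dd^\top$. Here $\nu_d$ is a measure on the hyperplane $d^\perp$ whose density lies in $[0,\Lambda]$.

Let $G'$ be an independent standard Gaussian vector, let $\kappa>0$, and put

$$\psi(t,z)=\mathbb Eh(z+\sqrt{1-t}\,G+\kappa G').$$

Then $\nabla^2\psi=\sum_d\phi_d\,dd^\top$, where $\phi_d$ is $\nu_d$ convolved with a Gaussian density. Integrating that density over a hyperplane gives

$$0\le\phi_d\le\Lambda/\sqrt{2\pi(1-t)c_d}.$$

The heat equation gives $\partial_t\psi=-\frac12\sum_d\phi_dc_d$. By Itô's formula,

$$\mathbb E\psi(1,Y_1)-\psi(0,Y_0)=\frac12\sum_d\int_0^1\mathbb E\big[\phi_d(t,Y_t)\,(s_d(t)-c_d)\big]\,\mathrm dt.$$

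Now use $s_d(t)-c_d\ge-c_d[\![s_d(t)<c_d]\!]$, integrate over $t$, and let $\kappa\to0$. ∎

The second lemma absorbs a perturbation that is small along every edge direction. It is a relative of Razborov's bound on submodular complexity measures [17].

**Lemma 3.** *Let $k\ge2$ be an integer and $W$ a random vector with $\rho=\|W\|_{L_2}<\infty$. For a unit vector $d$, put*

$$\sigma_d=\max\{\mathbb E|\langle d,W\rangle|,\ e^{-k}\rho\}.\tag{2}$$

*If a vector $v$ satisfies $|\langle d,v\rangle|\le\sigma_d/(200k^4)$ for all $d\in\operatorname{dir}B$, then*

$$h(\mathbb EW+v)\le2\,\mathbb Eh(W)+6N_0\Lambda e^{-k}\rho.$$

*Proof.* For each $i=0,\dots,4k$, draw $3k$ independent copies of $2^{1-i}\sum_{j\le2^i}\delta_jW_j$. Here the $W_j$ are independent copies of $W$ and the $\delta_j$ are independent fair bits. Call the resulting vectors $\bar W_1,\dots,\bar W_K$, where $K\le15k^2$. Each has mean $\mathbb EW$. By sublinearity, $\mathbb Eh(\bar W_l)\le\mathbb Eh(W)$ and $\mathbb E\|\bar W_l\|\le\rho$.

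Fix $d$ with $\sigma_d>e^{-k}\rho$. Put $Y=\langle d,W\rangle$ and $s=\sigma_d/(10k)$. Some $i\le4k$ has $\Pr[|Y|\ge2^is]\ge2^{-i}$. Otherwise, a dyadic decomposition and the Cauchy–Schwarz inequality would give

$$\sigma_d=\mathbb E|Y|\le(4k+1)s+4^{-k}\rho<\sigma_d.$$

For this $i$, some $j\le2^i$ has $|\langle d,W_j\rangle|\ge2^is$ with probability at least $1-1/e$. Flipping $\delta_j$ then changes $\langle d,\bar W_l\rangle$ by at least $2s$. So each of the $3k$ copies has $|\langle d,\bar W_l\rangle|\ge s$ with probability above $0.3$, and

$$\Pr\big[\max_l|\langle d,\bar W_l\rangle|<s\big]\le0.7^{3k}\le e^{-k}.\tag{3}$$

Condition on the $\bar W_l$ and apply Lemma 2 to

$$Y_t=\frac1K\sum_l\Big(1+\frac{\gamma_l(t)}k\Big)\bar W_l,\qquad G=\sqrt{\pi/2}\;\gamma\,v,$$

where the $\gamma_l$ are independent Brownian motions and $\gamma$ is standard normal. Outside the event in (3), we have $s_d(t)\ge(\sigma_d/150k^4)^2\ge c_d$. The directions with $\sigma_d=e^{-k}\rho$ have $\sqrt{c_d}\le e^{-k}\rho$. So the expected error term is at most $N_0\Lambda e^{-k}\rho$.

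The negative part of $1+\gamma_l(1)/k$ has mean at most $e^{-k}$. Hence $\mathbb Eh(Y_1)\le\mathbb Eh(W)+2\Lambda e^{-k}\rho$. On the other hand, $h\ge0$, and the mean of $Y_0+G$ given $\gamma>0$ is $\mathbb EW+v$. By Jensen's inequality, $\mathbb Eh(Y_0+G)\ge\frac12h(\mathbb EW+v)$. ∎

## 5. Random and pseudorandom weights

Call a random vector $\xi\in\mathbb R^M$ *admissible* if for all $x\in\mathbb R^M$ and $p\ge2$,

$$\|\langle x,\xi\rangle\|_{L_2}=\|x\|,\qquad\|\langle x,\xi\rangle\|_{L_p}\le p\|x\|.$$

With independent copies $\xi_l$ of $\xi$ and independent standard normal $g_l$, let

$$S_r=r^{-1/2}\sum_{l=1}^rg_l\xi_l.$$

From now on, $a$ is a standard Gaussian vector in $\mathbb R^M$.

**Theorem 1.** *Let $Q\subseteq[-1,1]^M$ be a polytope with $\operatorname{ec}Q\le N$, where $N\ge M\ge2$. Let $\xi$ be admissible, $0<\varepsilon\le\frac1{10}$ and $k=\lceil40\varepsilon^{-1}\log N\rceil$. Then for every $r\ge k^{46}$,*

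$$\mathbb Eh_Q(S_r)\le(1+3\varepsilon)\,\mathbb Eh_Q(a)+1/N.$$

The rest of §5 proves this. The plan is to turn dual solutions for Gaussian weights into dual solutions for the weights $S_r$. We reveal $a$ in many small steps and replace these one at a time by pseudorandom steps. Each replacement is justified by Lemma 2, at the price of a little auxiliary noise. Lemma 3 removes all the auxiliary noise at once.

### 5.1. Setting

Translating $Q$ changes neither expectation, so we assume $0\in Q\subseteq[-2,2]^M$. Take $B$ and $w$ from Lemma 1 and put $h=h_B$, $\Lambda=12N$, $N_0=N^2$. Note that $\mathbb E\|w(a)\|^2\le N^3$ and $k\ge27/\varepsilon\ge270$. Set

$$p=k^2,\quad\tau=k^{-2},\quad\beta=k^{-24},\quad R=k^{32},\quad T=\lceil r/R\rceil\ge k^{14},\quad\Delta=\frac{1-\varepsilon}R.$$

Let $P_tu(x)=\mathbb Eu(x+\sqrt t\,a)$ be the heat semigroup. On polynomials it has an inverse $P_{-t}$. We use three standard facts about Gaussian space (see [13, Ch. 9 and 11]). They hold also for vector-valued functions.

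- **(H1)** The component of $u(x+\sqrt t\,a)$ in the $i$-th Wiener chaos has second moment $t^i\|\nabla^iP_tu(x)\|^2/i!$.
- **(H2)** If $f$ has chaos components $f_i$ and $p'\ge2$, then $\|f\|_{L_{p'}}^2\le\sum_i(p')^i\|f_i\|_{L_2}^2$ (hypercontractivity).
- **(H3)** $\Pr[\|f\|>e\|f\|_{L_p}]\le e^{-p}$ (Markov's inequality).

We define three independent random operators on polynomials of degree at most $k$:

$$\mathcal L=1+\frac{\sqrt\Delta}{1+\varepsilon}\langle S_T,\nabla\rangle,\qquad\mathcal E_tf=(P_{-t\Delta}f)(\,\cdot+Z_t),\qquad\mathcal N_t=1+\beta\sum_{i=1}^k\tau^i\langle G_{i,t},\nabla^i\rangle.$$

Here $Z_t$ is a Brownian motion in $\mathbb R^M$ with covariance $t\Delta I$. The tensors $G_{i,t}$ have order $i$, and their entries are independent standard Brownian motions. We write $\mathcal E$ and $\mathcal N$ for the values at $t=1$.

Thus $\mathcal L$ is a pseudorandom step, $\mathcal E$ is a Gaussian step, and $\mathcal N$ is the auxiliary noise. All three are differential operators with constant coefficients, so they commute and do not increase the degree.

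### 5.2. A single step

**Lemma 4.** *For every polynomial map $F\colon\mathbb R^M\to\mathbb R^D$ of degree at most $k$,*

$$\mathbb Eh(\mathcal LF(0))\le\mathbb Eh(\mathcal N\mathcal EF(0))+3N_0\Lambda e^{-p/2}\|\nabla F(0)\|.$$

*Proof.* The process $Y_t=\mathcal N_t\mathcal E_tF(0)$ is a martingale with $Y_0=F(0)$. Fix $d\in\operatorname{dir}B$, let $f=\langle d,F\rangle$, and put

$$x_t=\mathcal N_t\nabla\mathcal E_tf(0),\qquad J_t=\big(\tau^i\nabla^i\mathcal E_tf(0)\big)_{i=1}^k.$$

Then $x_0=\nabla f(0)$, and Itô's formula gives

$$s_d(t)=\Delta\|x_t\|^2+\beta^2\|J_t\|^2.$$

Fix $t$. By (H1), the $i$-th chaos component of $J_t$ has second moment at most $(\Delta/\tau^2)^i\|J_0\|^2/i!$. Since $p\Delta/\tau^2\le k^{-26}$, (H2) and (H3) show that with probability at least $1-e^{-p}$,

$$\|J_t-J_0\|\le4k^{-13}\|J_0\|.\tag{4}$$

Given $Z_t$, the vector $\tau(x_t-\nabla\mathcal E_tf(0))$ is centred Gaussian with second moment at most $\beta^2\|J_t\|^2$. So with probability at least $1-e^{-p}$,

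$$\tau\|x_t-\nabla\mathcal E_tf(0)\|\le3k^{-23}\|J_t\|.\tag{5}$$

When (4) and (5) hold, we have $\|J_0\|\le2\|J_t\|$ and $\|x_t-x_0\|\le5k^{-11}\|J_0\|$. Therefore

$$\frac{\Delta\|x_0\|^2}{1+\varepsilon}\le\Delta\|x_t\|^2+\frac\Delta\varepsilon\|x_t-x_0\|^2\le\Delta\|x_t\|^2+100k^{-53}\|J_t\|^2\le s_d(t).\tag{6}$$

Given $\xi_1,\dots,\xi_T$, the vector $G=\mathcal LF(0)-F(0)$ is centred Gaussian, with

$$c_d=\frac\Delta{(1+\varepsilon)^2}\cdot\frac1T\sum_{l=1}^T\langle x_0,\xi_l\rangle^2.$$

By symmetrisation, Khintchine's inequality and admissibility,

$$\Big\|\frac1T\sum_l\langle x_0,\xi_l\rangle^2-\|x_0\|^2\Big\|_{L_p}\le2\sqrt{p/T}\,(2p)^2\|x_0\|^2\le8k^{-2}\|x_0\|^2.$$

By (H3), $c_d\le\Delta\|x_0\|^2/(1+\varepsilon)$ except with probability $e^{-p}$.

Apply Lemma 2 given the $\xi_l$, and then average over them. We have $\mathbb Ec_d\le\|x_0\|^2$. By (6) and the Cauchy–Schwarz inequality, direction $d$ contributes at most $\Lambda\|x_0\|(e^{-p/2}+2e^{-p})$ to the error. ∎

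### 5.3. Removing the auxiliary noise

Let $F_0$ be the Taylor polynomial of degree $k$ of $P_1w$ at $0$. Take independent copies $\mathcal L^{(j)},\mathcal E^{(j)},\mathcal N^{(j)}$ for $j=1,\dots,R$. For $j=0,\dots,R$, put

$$H_j=\mathbb E\,h\Big(\prod_{i\le j}\mathcal L^{(i)}\prod_{i>j}\mathcal N^{(i)}\mathcal E^{(i)}\,F_0(0)\Big).$$

**Lemma 5.** *$H_0\le(1+\varepsilon)\,\mathbb Eh_Q(a)+1/(4N)$.*

*Proof.* Let $U=P_\varepsilon w$ and $U^*=P_{-(1-\varepsilon)}F_0$. Let $Z$ be the sum of the $R$ Brownian increments, so that $Z$ is Gaussian with covariance $(1-\varepsilon)I$. Let $\Gamma$ be $\prod_j\mathcal N^{(j)}$ with all derivatives of order above $k$ deleted. Then $\Gamma$ is independent of $Z$, and $H_0=\mathbb Eh(\Gamma U^*(Z))$.

*The effect of $\Gamma$.* For a smooth scalar function $f$, put

$$\omega(f,z)=\max_{1\le i\le k}(2\tau)^i\|\nabla^if(z)\|.$$

Expand $(\Gamma-1)f(z)$ according to the factors $\mathcal N^{(j)}$ that contribute a tensor, and to the orders $i_1,\dots,i_l\ge1$ of those tensors. These terms are orthogonal. Each lies in the $l$-th chaos and has second moment at most $\beta^{2l}4^{-(i_1+\dots+i_l)}\omega(f,z)^2$. By (H2),

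$$\|(\Gamma-1)f(z)\|_{L_p}^2\le\big((1+p\beta^2/3)^R-1\big)\,\omega(f,z)^2\le k^{-14}\omega(f,z)^2.\tag{7}$$

*Replacing $U^*$ by $U$.* Let $\alpha_j=\|\nabla^jP_1w(0)\|^2/j!$. By (H1), $\sum_j\alpha_j\le N^3$. Again by (H1), for $0\le i\le k$,

$$\mathbb E\|\nabla^i(U-U^*)(Z)\|^2=i!\sum_{j>k}\binom ji(1-\varepsilon)^{j-i}\alpha_j\le\Big(\frac{2k}\varepsilon\Big)^ie^{-\varepsilon k/2}N^3.$$

Here we used $\binom ji(1-\varepsilon)^{j-i}(\varepsilon/2)^i\le(1-\varepsilon/2)^j$. Since $(2\tau)^2\cdot2k/\varepsilon\le\frac12$, applying (7) to each coordinate gives

$$\mathbb E\|\Gamma(U-U^*)(Z)\|^2\le2e^{-\varepsilon k/2}N^3\le2N^{-17}.$$

As $h$ is $12N$-Lipschitz,

$$H_0\le\mathbb Eh(\Gamma U(Z))+17N^{-15/2}.\tag{8}$$

*Absorbing $\Gamma-1$.* Condition on $Z=z$. Let $W=w(z+\sqrt\varepsilon\,a)$, so that $\mathbb EW=U(z)$, and let $v=(\Gamma-1)U(z)$. Define $\rho$ and $\sigma_d$ as in Lemma 3.

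For any unit vector $d$, let $u=\langle d,W\rangle$. Hölder's inequality gives

$$\|u\|_{L_{k/(k-1)}}\le\|u\|_{L_1}^{1-2/k}\|u\|_{L_2}^{2/k}\le e^2\sigma_d.$$

By (H2), the chaos components $u_i$ of $u$ then satisfy

$$\|u_i\|_{L_2}^2=\mathbb E[uu_i]\le e^2\sigma_d\,k^{i/2}\|u_i\|_{L_2}.$$

By (H1), $\|\nabla^i\langle d,U\rangle(z)\|\le e^2(k/\sqrt\varepsilon)^i\sigma_d$ for $i\le k$. Since $2\tau k/\sqrt\varepsilon\le e^{-2}$, we get $\omega(\langle d,U\rangle,z)\le\sigma_d$. So (7) yields

$$\|\langle d,v\rangle\|_{L_p}\le k^{-7}\sigma_d.\tag{9}$$

By (9) and (H3), the vector $v/\varepsilon$ satisfies the hypothesis of Lemma 3, except with probability $N_0e^{-p}$. When it does, convexity gives

$$h(U(z)+v)\le(1-\varepsilon)h(\mathbb EW)+\varepsilon h(\mathbb EW+v/\varepsilon)\le(1+\varepsilon)\mathbb Eh(W)+6N_0\Lambda e^{-k}\rho.$$

Otherwise we use $h(U(z)+v)\le\mathbb Eh(W)+\Lambda\|v\|$. By (9), $\mathbb E\|v\|^2\le N\rho^2$. So this case adds at most $\Lambda N^{3/2}e^{-p/2}\rho$ to the expectation.

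Now average over $Z$. The mean of $\mathbb Eh(W)$ is $\mathbb Eh_Q(a)$, by Lemma 1(b). The mean of $\rho$ is at most $N^{3/2}$. Since $e^{-k}\le N^{-400}$, these errors and the one in (8) sum to at most $18N^{-15/2}\le1/(4N)$. ∎

### 5.4. Putting the steps together

*Proof of Theorem 1.* For a polynomial map $F$, let $|F|^2=\sum_{i=0}^k\|\nabla^iF(0)\|^2$. By (H1), $|F_0|^2\le k!\,N^3$. Applying an independent copy of $\mathcal L$, $\mathcal E$ or $\mathcal N$ multiplies $\mathbb E|F|^2$ by at most $1+\Delta$, $e^\Delta$ or $1+\beta^2$, respectively. Each of these is at most $e^\Delta$. So after at most $2R$ operators, $\mathbb E\|\nabla F(0)\|^2\le e^2k!\,N^3$.

To compare $H_j$ with $H_{j-1}$, condition on all operators with index other than $j$ and apply Lemma 4. Summing over $j$ gives

$$H_R\le H_0+3RN_0\Lambda e^{-p/2}\cdot e\sqrt{k!}\,N^{3/2}\le H_0+1/(4N),$$

because $R\sqrt{k!}\,e^{-p/2}\le e^{-k}\le N^{-400}$.

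Let $q\in Q$ and take $y$ from Lemma 1(c). Then $\langle y,F_0(x)\rangle=\langle q,x\rangle$ for all $x$. On a linear function, only the first-order terms of $\prod_j\mathcal L^{(j)}$ contribute at $0$. Hence

$$\Big\langle y,\prod_j\mathcal L^{(j)}F_0(0)\Big\rangle=\frac{\sqrt{1-\varepsilon}}{1+\varepsilon}\,\langle q,S_{RT}\rangle,$$

where $S_{RT}$ is formed from all $RT$ samples. Maximising over $q$ and using Lemma 5,

$$\frac{\sqrt{1-\varepsilon}}{1+\varepsilon}\,\mathbb Eh_Q(S_{RT})\le H_R\le(1+\varepsilon)\mathbb Eh_Q(a)+\frac1{2N}.$$

Finally, $r\le RT\le(1+k^{-14})r$, and Jensen's inequality gives $\mathbb Eh_Q(S_r)\le\sqrt{RT/r}\;\mathbb Eh_Q(S_{RT})$. The product of all the factors is at most $1+3\varepsilon$. ∎

## 6. Instances with random weights

From now on, $M=m^2$ and $\xi=u\otimes u'$, where $u$ and $u'$ are independent and uniform in $\{\pm1\}^m$. This vector is admissible by hypercontractivity for quadratic polynomials on the Boolean cube [13, Ch. 9]. The two families below are analogues of the two kinds of instance tested in [24, §6.5]: random binary weights, and crisp binary interactions with random unary weights.

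### 6.1. Random binary interactions

Consider maximising $\sum_{i,j}a_{ij}u_iu'_j$ over $u,u'\in\{\pm1\}^m$. This is a maximum of $4^m$ Gaussians of variance $m^2$, so its expectation is at most $2m^{3/2}$.

**Theorem 2.** *Let a polytope $Q\subseteq[-1,1]^M$ contain all matrices $u\otimes u'$, and let $\operatorname{ec}Q\le N$ with $N\ge M\ge4$. Then $\mathbb Eh_Q(a)\ge m^2/(C\log N)^{23}$ for an absolute constant $C$.*

*Proof.* The point $\operatorname{sign}(g_1)\,\xi_1\in Q$ shows that $\mathbb Eh_Q(S_r)\ge\sqrt{2/\pi}\,m^2/\sqrt r$. Apply Theorem 1 with $\varepsilon=\frac1{10}$ and $r=k^{46}$. The term $1/N$ is harmless, since $\mathbb Eh_Q(a)\ge\mathbb E|\sum_{i,j}a_{ij}|\ge1$. ∎

### 6.2. Crisp interactions with random unary weights

Let $\delta=m^{-1/100}$ and $r=\lfloor m^{0.98}\rfloor$. With signs taken entrywise and $\operatorname{sign}0=1$, define

$$\mathcal S=\Big\{\operatorname{sign}\sum_{l=1}^rn_l\,u_l\otimes u'_l\ \Big|\ u_l,u'_l\in\{\pm1\}^m,\ n_l\in\mathbb Z,\ |n_l|\le m^2\Big\}.$$

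We call the data $(n_l,u_l,u'_l)_{l\le r}$ a *seed*. For large $m$, a seed has fewer than $M$ bits and $|\mathcal S|\le e^{2mr}$.

The trivial upper bound on $h_{\mathcal S}(a)$, which ignores the constraint $\mathcal S$, is $\|a\|_1$. Its mean is $\sqrt{2/\pi}\,M$.

**Theorem 3.** *Let $m$ be sufficiently large, and let $Q$ be a polytope with $\mathcal S\subseteq Q\subseteq[-1,1]^M$ and $\operatorname{ec}Q\le\exp(m^{1/100})$. Then*

$$\mathbb Eh_{\mathcal S}(a)\le2\delta M,\qquad\mathbb Eh_Q(a)\ge\mathbb E\|a\|_1-3\delta M.$$

*Moreover, a uniform $s\in\{\pm1\}^M$ has expected $\ell_1$-distance at most $5\sqrt\delta\,M$ from $Q$.*

*Proof.* The first inequality follows from $\mathbb Eh_{\mathcal S}(a)\le\sqrt{2M\log|\mathcal S|}$.

Obtain $\hat S$ from $S_r$ by rounding each $g_l$ to the nearest multiple of $1/m$ in $[-m,m]$. Then $\operatorname{sign}\hat S\in\mathcal S$. Each entry of $S_r-\hat S$ has second moment at most $m^{-2}$, and each entry of $S_r$ is standard normal. Hence

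$$\mathbb Eh_Q(S_r)\ge\mathbb E\|S_r\|_1-2\,\mathbb E\|S_r-\hat S\|_1\ge\sqrt{2/\pi}\,M-2m.$$

Apply Theorem 1 with $\varepsilon=\delta$ and $N=\exp(m^{1/100})$. This is allowed because $k^{46}=O(m^{0.92})\le r$. The second inequality follows.

Let $q\in Q$ maximise $\langle q,a\rangle$, and let $s=\operatorname{sign}a$, which is uniform. Then $\sum_i|a_i|\,|q_i-s_i|=\|a\|_1-h_Q(a)$. So the coordinates with $|a_i|>\sqrt\delta$ contribute at most $3\sqrt\delta\,M$ to $\mathbb E\|q-s\|_1$. The others contribute at most $2M\Pr[|a_1|\le\sqrt\delta]\le2\sqrt\delta\,M$. ∎

This gives a binary problem (1) on a grid. Membership in $\mathcal S$ is in NP, with the seed as witness. Take the Cook–Levin tableau of a verifier, and use its legal windows as labels. We obtain a grid of side $m^{O(1)}$ with a fixed label set, crisp binary interactions between neighbours, and crisp unary interactions on the boundary. The labels of the $M$ input pixels carry signs, and the feasible sign patterns are exactly $\mathcal S$.

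Give input pixel $i$ the unary weight $\pm a_i$ according to its sign. Take any outer bound of edge complexity at most $\frac12\exp(m^{1/100})$. Project it to the mean signs of the input pixels and intersect the result with $[-1,1]^M$. Theorem 3 applies to this polytope. Thus the expected upper bound is at least $(1-o(1))\,\mathbb E\|a\|_1$, while the expected optimum is $o(M)$.

## 7. Approximation ratios

We now turn to problems without crisp interactions. An instance is a probability distribution on constraints, and $\theta_A(x_A)$ is the total probability of the constraints with scope $A$ that $x_A$ satisfies. The hypergraph $E$ consists of all sets of at most two variables in case (a) below, and of at most three in cases (b) and (c).

**Theorem 4.** *For every $\eta>0$ there are $c>0$ and $\ell$ such that the following holds for all sufficiently large $n$. For each of the problems below on $n$ variables, every outer bound of the marginal polytope with edge complexity at most $\exp(n^c)$ gives an upper bound of at least $1-\eta$ on some instance whose optimum is at most:*

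*(a) $\eta$, for constraints of arity at most two with $\ell$ labels;*

*(b) $\frac12+\eta$, for linear equations modulo 2 in at most three variables;*

*(c) $\frac78+\eta$, for clauses with at most three literals.*

We use two known results. In both, a 3-CNF has three distinct variables in each clause.

**Fact A** (PCPs of proximity [2, 5]). There is $\kappa>0$ such that every Boolean circuit can be converted to a 3-CNF of polynomial size, in the inputs and additional variables, with two properties. Every accepted input extends to a satisfying assignment. If an input differs from every accepted input in at least a tenth of its positions, then each of its extensions violates at least a fraction $\kappa$ of the clauses.

**Fact B** (the repeated clause–variable game [16] and the three-query test of [10, §5]). For all $\kappa',\eta'>0$ there is $t$ for which the following holds. Given Boolean variables $z$, introduce new variables in one of two ways.

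- (a) For each set $W$ of at most $3t$ old variables, there is one variable with $2^{3t}$ labels. Its *intended value* is $z_W$.
- (b) For each such $W$ and each Boolean function $f$ of $z_W$, there is one Boolean variable. Its intended value is $f(z_W)$.

Each 3-CNF $G$ in $z$ determines a distribution $\Phi(G)$ on constraints. These have arity at most two in case (a), and are linear equations in at most three variables in case (b). A constraint is sampled by first drawing $t$ independent uniform clauses of $G$. It involves only new variables whose sets $W$ consist of variables of those clauses. Moreover:

- If $z$ satisfies the drawn clauses, then the intended values satisfy the constraint with conditional probability at least $1-\eta'$.
- If every $z$ violates at least a fraction $\kappa'$ of $G$, then the optimum of $\Phi(G)$ is at most $\eta'$ in case (a) and at most $\frac12+\eta'$ in case (b).

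The list of new variables and their intended values do not depend on $G$.

*Proof of Theorem 4.* Apply Fact A to a circuit that takes $y\in\{\pm1\}^M$ and a seed, and checks that the seed generates $y$. Its input has at most $2M$ bits. Call the resulting formula $G$.

For $s\in\{\pm1\}^M$, write each condition $y_i=s_i$ as four clauses, using two dummy variables. Let $G_s$ consist of these clauses and those of $G$, replicated so that each group forms one half. The variables $z$ of $G_s$ do not depend on $s$.

Call $s$ *far* if it differs from every element of $\mathcal S$ in at least $0.4M$ positions. By Hoeffding's inequality and $|\mathcal S|=e^{o(M)}$, a uniform $s$ is far with probability $1-o(1)$. If $s$ is far, every $y$ is at Hamming distance at least $0.2M$ from $s$ or from $\mathcal S$. So every assignment violates at least a fraction $\kappa'=\min\{1/40,\kappa/2\}$ of $G_s$.

Take $t$ from Fact B for $\kappa'$ and $\eta'=\eta/2$, and put $\ell=2^{3t}$. The number of new variables is polynomial in $m$. Given $n$, choose $m=n^{\Omega(1)}$ so that there are at most $n$ of them. Give the surplus variables constant intended values. Let $P$ be the given outer bound.

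Consider the families $\mu$ of consistent distributions on all sets of at most $9t$ old variables. Each $\mu$ determines, linearly, a vector $\nu(\mu)$ of joint distributions of the intended values on the hyperedges in $E$. Let $Q$ be the set of vectors $(\mathbb E_\mu y_i)_{i\le M}$, taken over all $\mu$ such that

- every clause of $G$ holds with probability $1$ under $\mu$, and
- $\nu(\mu)\in P$.

The point masses on satisfying assignments of $G$ show that $\mathcal S\subseteq Q\subseteq[-1,1]^M$. Also $\operatorname{ec}Q\le\operatorname{ec}P+m^{O(1)}\le\exp(m^{1/100})$ if $c$ is small enough.

By Theorem 3 and Markov's inequality, there are a far $s$ and a point $q\in Q$ with $\|q-s\|_1=o(M)$. Let $\mu$ be a family that yields $q$. Under $\mu$, a uniform clause of $G_s$ is violated with probability at most $\|q-s\|_1/M=o(1)$. By the union bound, $t$ independent clauses all hold with probability $1-o(1)$.

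By Fact B, the instance $\Phi(G_s)$ has value at least $1-\eta'-o(1)\ge1-\eta$ at the point $\nu(\mu)\in P$. Since $s$ is far, its optimum is as claimed in (a) and (b).

For (c), write each equation with three variable occurrences, repetitions allowed, and replace it by the four clauses that exclude its violating patterns. An assignment satisfies all four if it satisfies the equation, and exactly three otherwise. So both the optimum and the value at $\nu(\mu)$ are transformed by $x\mapsto\frac34+\frac x4$. ∎

**Remarks.** We have not optimised the exponents.

Theorem 1 does not extend to all tractable convex relaxations. By Grothendieck's inequality, a semidefinite program approximates the problem of §6.1 within a constant factor.

Our results apply to a global interaction only through its edge complexity. We prove no bound on this quantity for matchings in general graphs, or for weighted supermodular interactions of high arity such as those in [24, §8], so we claim nothing about them.
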